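# A SHORT PROOF OF EAVES' THEOREM ON THE LINEAR EXCHANGE MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Eaves [4] proved that Lemke's algorithm, run on a certain complementarity problem, finds an equilibrium or a reduction of the linear exchange model after finitely many pivots. A simpler proof is given for the same problem and the same algorithm. One balance-of-trade identity replaces the analysis of an auxiliary homogeneous system. As in [4], the only outside fact used is the general termination property of Lemke's algorithm.

## 2. The Model

There are traders $i\in\mu=\{1,\dots,m\}$ and goods $j\in\nu=\{1,\dots,n\}$. Trader $i$ owns $w_{ij}\ge 0$ units of good $j$ and derives utility $u_{ij}\ge0$ from each unit of it. The matrices $W=(w_{ij})$ and $U=(u_{ij})$ have rows $w_i$ and $u_i$. As in [4], no row of $W$ is zero and every column of $W$ sums to one.

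Prices $\pi\ge0$, $\pi\ne0$, and bundles $x_1,\dots,x_m\ge0$ form an *equilibrium* if

(a) each $x_i$ maximizes $u_ix$ over the bundles $x\ge0$ with $\pi x\le\pi w_i$,

(b) $\sum_i x_{ij}\le1$ for each good $j$.

For $\beta\subseteq\mu$ and $\delta\subseteq\nu$, write $\alpha=\mu\setminus\beta$ and $\gamma=\nu\setminus\delta$. The pair $(\beta,\delta)$ is a *reduction* if $\emptyset\ne\beta\ne\mu$ and

$$U_{\beta\gamma}=0,\qquad W_{\alpha\delta}=0 .$$

In words, the traders of $\beta$ want nothing outside $\delta$, and no other trader owns anything in $\delta$.

## 3. Solution of the Model

Let $e=(1,\dots,1)$. Written out by rows, Eaves' complementarity problem is

$$
**\qquad
\begin{cases}
s_i+w_ip-\sum_j q_{ij}-z=-w_ie, & s_i\lambda_i=0,\\
t_j-p_j+\sum_i q_{ij}=1, & t_jp_j=0,\\
r_{ij}+\lambda_iu_{ij}-p_j=1, & r_{ij}q_{ij}=0,
\end{cases}
$$

in the nonnegative variables $v=(s,t,r)$, $y=(\lambda,p,q)$ and $z$. Put $\pi=p+e$ and suppress the slacks $v$. The conditions become

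$$w_i\pi-\sum_j q_{ij}\le z,\qquad\text{with equality if }\lambda_i>0,\tag{1}$$

$$\sum_i q_{ij}\le\pi_j,\qquad\text{with equality if }\pi_j>1,\tag{2}$$

$$\lambda_iu_{ij}\le\pi_j,\qquad\text{with equality if }q_{ij}>0.\tag{3}$$

Here $\pi_j\ge1$ is the price of good $j$, and $q_{ij}$ is the money that trader $i$ spends on it. The variable $z$ bounds the income that any trader leaves unspent.

A *ray* is a half-line of solutions. It is *secondary* if $y$ is not identically zero on it.

**Theorem 1.**

(i) At a solution of $**$ with $z=0$, the prices $\pi$ and the allocation $x_{ij}=q_{ij}/\pi_j$ are an equilibrium.

(ii) On a secondary ray whose endpoint has $z>0$, let

$$\beta=\{i:\lambda_i\to\infty\},\qquad\delta=\{j:\pi_j\to\infty\}.$$

Then $U_{\beta\gamma}=0$, $W_{\alpha\delta}=0$ and $W_{\beta\gamma}\ne0$.

**Proof.** (i) Summing (1) and summing (2) gives $e\pi\le\sum_{i,j}q_{ij}\le e\pi$. So all of (1) and (2) are equalities, that is, $\pi x_i=\pi w_i$ and $\sum_i x_{ij}=1$. Since $\pi w_i>0$, trader $i$ has some $q_{ij}>0$, and then $\lambda_i>0$ by (3). For any bundle $x$ that the trader can afford, (3) gives

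$$\lambda_iu_ix\le\pi x\le\pi x_i=\lambda_iu_ix_i .\tag{4}$$

Hence $x_i$ is optimal.

(ii) Each variable is affine and nonnegative on the ray, so it is constant or increases to infinity. Delete the endpoint. Then each variable is zero throughout or positive throughout, and $z$ is positive.

By (3), $U_{\beta\gamma}=0$. If $q_{ij}>0$, then $\lambda_iu_{ij}=\pi_j\ge1$ all along the ray, so $i\in\beta$ exactly when $j\in\delta$. The money spent by $\beta$ is therefore the money spent on $\delta$. As (1) is tight on $\beta$ and (2) is tight on $\delta$, this says

$$\sum_{i\in\beta}(w_i\pi-z)=\sum_{j\in\delta}\pi_j .$$

Subtract from both sides the value of what $\beta$ owns in $\delta$. What remains is the balance of trade

$$\sum_{i\in\beta,\ j\in\gamma}w_{ij}\pi_j\;=\;\sum_{i\in\alpha,\ j\in\delta}w_{ij}\pi_j\;+\;|\beta|\,z .\tag{5}$$

The left side is constant, while every price on the right tends to infinity. Hence $W_{\alpha\delta}=0$. If $\beta\neq\emptyset$, the right side is positive, and hence $W_{\beta\gamma}\ne0$.

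Finally, suppose $\beta=\emptyset$. Then $W_{\alpha\delta}=0$ forces $\delta=\emptyset$. So $\lambda$, $\pi$ and, by (2), $q$ are constant, and $z$ must tend to infinity. Far out on the ray (1) is strict, so $\lambda=0$. Then (3) is strict, so $q=0$. Then (2) is strict, so $p=0$. Thus $y=0$ throughout, and the ray is not secondary. ∎

We use the following property of Lemke's algorithm ([9]; [3, Sections 7 and 8]). Let $M$ be any square matrix, let $d\le0$, and suppose $b-dz>0$ for all large $z$. Apply the algorithm, with ties broken lexicographically, to

$$v+My+dz=b,\qquad v,y,z\ge0,\qquad vy=0 .$$

After finitely many pivots it produces a solution with $z=0$ or a secondary ray. The problem $**$ has this form, with $b-dz=(ze-We,\,e,\dots,e)$.

**Theorem 2 (Eaves).** After finitely many pivots on $**$, Lemke's algorithm yields an equilibrium or a reduction.

**Proof.** If the algorithm reaches $z=0$, Theorem 1(i) gives an equilibrium. Otherwise Theorem 1(ii) applies. Since $W_{\beta\gamma}\neq0$, both $\beta$ and $\gamma$ are nonempty, and $(\beta,\delta)$ is a reduction unless $\beta=\mu$.

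The case $\beta=\mu$ can occur only if some goods are wanted by nobody. The proof in [4] counts it as a reduction, but it in fact yields an equilibrium in which the goods of $\gamma$ are free. Let dots denote rates of growth along the ray, so that $\dot\lambda>0$, and $\dot z=0$ by (5). Put $x_{ij}=\dot q_{ij}/\dot\pi_j$ for $j\in\delta$, and $x_{ij}=0$ for $j\in\gamma$, where no money is spent. The tight conditions (1) and (2) give $\dot\pi x_i=\dot\pi w_i$ and (b). The rates also satisfy (3), so (4) holds for $\dot\lambda,\dot\pi$ and gives (a). Lastly, $\dot\pi=0$ would mean $U=U_{\beta\gamma}=0$, and then $\pi$ with $x_i=w_i$ is an equilibrium. ∎

## 4. An Example

The following variant of an example of Gale, quoted in [4], shows the ray case. Let

$$W=\begin{pmatrix}1&1/3\\0&2/3\end{pmatrix}\qquad U=\begin{pmatrix}1&0\\1&2\end{pmatrix}.$$

The algorithm visits the solutions below, with $q_{12}=q_{21}=0$ throughout.

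| Iteration | $\lambda_1$ | $\lambda_2$ | $\pi_1$ | $\pi_2$ | $q_{11}$ | $q_{22}$ | $z$ |
|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 1 | 1 | 0 | 0 | 4/3 |
| 2 | 1 | 0 | 1 | 1 | 0 | 0 | 4/3 |
| 3 | 1 | 0 | 1 | 1 | 2/3 | 0 | 2/3 |
| 4 | 1 | 1/2 | 1 | 1 | 2/3 | 0 | 2/3 |
| 5 | 1 | 1/2 | 1 | 1 | 1 | 1/3 | 1/3 |
| ray, $\theta\ge0$ | $1+\theta$ | 1/2 | $1+\theta$ | 1 | $1+\theta$ | 1/3 | 1/3 |

The reduction is $\beta=\{1\}$, $\delta=\{1\}$, and (5) reads $1/3=0+z$. Trader 1 earns $1/3$ from good 2, and no rise in the price of good 1 can absorb that money.

## 5. Acknowledgment

Reducibility is due to Gale [5]. The problem $**$, Theorem 2, and the choice of $\beta$ and $\delta$ from the direction of the ray are due to Eaves [4]. The verification in Theorem 1(i) and the exclusion of $\beta=\emptyset$ are adapted from his proof.

The two proofs differ in their central step. Eaves transfers both outcomes of the algorithm to a second, homogeneous complementarity problem. For its solutions he proves that every market clears, and then, by cases on $\lambda_i$ and a summation, that every trader's budget balances. He then treats separately the price directions that are zero, positive, or partly zero. The present proof needs neither that analysis nor any estimate for the traders of $\alpha$. It sums the constraints already known to be tight, and reads both conclusions about $W$ from (5). One of them, $W_{\beta\gamma}\ne0$, goes beyond the theorem being reproved.

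Garg, Mehta, Sohoni and Vazirani [7] extended Eaves' method to separable piecewise-linear concave utilities, and Garg and Vazirani [8] extended it to production. These papers exclude secondary rays under hypotheses that include strong connectivity. Treating $z$ as unspent money, and separating the bounded from the unbounded prices on a ray, are ideas also found in [7]. A group of buyers whose spending is exactly the spending on a group of goods also underlies the price updates of Duan and Mehlhorn [2]. Devanur, Garg and Végh [1] prove existence and rationality of equilibria, under Gale's condition [6], through a convex program. Their argument does not concern Lemke's algorithm.

## 6. Comments

Suppose $U$ has no zero row and no zero column. Then the three conclusions of Theorem 1(ii) certify that no equilibrium exists. At an equilibrium all prices would be positive, and the traders of $\beta$ would spend their whole income on $\delta$. But they own all of $\delta$ and something more, so their income exceeds the total value of $\delta$, contrary to (b).

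For such $U$, therefore, the algorithm reaches $z=0$ exactly when an equilibrium exists, and this happens exactly when no pair $(\beta,\delta)$ has the three properties. The last equivalence is Gale's criterion [6], the absence of a "super self-sufficient" set of traders. No novelty is claimed for these consequences, only for the short route to them through (5).
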